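\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CI}{\mathrm{CI}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}

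\title{Finite-Sample Inference on a Panel Slope when Only the Common Heterogeneity Has Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a confidence interval for a scalar panel slope that restricts the rank of the heterogeneity shared by the outcome and the regressor, and of no other component. The shared block has rank at most $R$ and may be strong, weak or absent. What remains in each equation may have any rank and any serial dependence. If units are i.i.d.\ and the two remainders are independent, or more generally under a sign symmetry, coverage is at least nominal in finite samples, without moment conditions. With bounded fourth moments, non-degenerate idiosyncratic variation and $T$ above a constant multiple of $R+1$, the length is of order $(R+1)/\sqrt{NT}$ for all $N\ge T$. No interval with the same coverage guarantee improves this order when $R$ is bounded or $R\ge\log T$. For sub-Gaussian panels with $N$ above a constant multiple of $T$, an adaptive version is within a factor of order $(R+1)\sqrt{1+\log T}$ of infeasible generalised least squares on all but the $23R$ most informative time directions. The length bounds rest on a dimension-free variance inequality for an odd spectral statistic.
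\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks whether inference on a panel slope can rest on a restriction of the confounding heterogeneity alone. For units $i=1,\dots,N$, periods $t=1,\dots,T$ and a scalar regressor, the leading model is
\begin{align}
 y_{it}&=x_{it}\beta_0+\underbrace{g(\alpha_i,\gamma_t)}_{\text{common}}
 +\underbrace{\bar g(\bar\alpha_i,\bar\gamma_t)+\varepsilon_{it}}_{\text{$y$-only}},\label{eq:y}\\
 x_{it}&=\underbrace{g_x(\alpha_i,\gamma_t)}_{\text{common}}
 +\underbrace{\wt g_x(\wt\alpha_i,\wt\gamma_t)+\eta_{it}}_{\text{$x$-only}}.\label{eq:x}
\end{align}
The effects are unobserved and the functions unknown. This is the model of \citet{CF}, with a $y$-only block written out. We call the $y$-only and $x$-only blocks \emph{private}.

\citet{CF} point out that only the common block causes bias, and they build their estimator on this observation. It suggests that the private blocks should need no structure at all. They might contain infinitely many factors, with no gap in the spectrum and no smoothness. We show that $\sqrt{NT}$ inference is possible in this generality, and that it can be made valid in finite samples. The only complexity bound required is a bound $R$ on the rank of $g$ or of $g_x$, and the researcher need not know which.

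Existing large-panel results restrict more.

\begin{example}[Factor models]\label{ex:factor}
The limit theory of \citet{Pesaran}, \citet{Bai} and \citet{MW} takes all outcome heterogeneity to consist of finitely many factors, under strength or rank conditions, and the remaining error to be weakly dependent.
\end{example}

\begin{example}[Common unobserved heterogeneity]\label{ex:cuh}
The projection estimator of \citet{CF} is $\sqrt{NT}$-normal when the outcome heterogeneity has exactly the rank used in estimation and is detectable. The product of the factor strengths in the two equations must dominate $\{(N\vee T)/(N\wedge T)^2\}^{1/6}$, which also requires $N\vee T=o((N\wedge T)^2)$. Their smoothing variant replaces finite rank by spectral decay and conditions on the proxies.
\end{example}

\begin{example}[Bias-aware intervals]\label{ex:ba}
\citet{AWZ} allow factors of any strength. Their intervals are asymptotically valid, with length of order $1/(N\wedge T)$, given a bound on the total number of outcome factors and a remaining error of operator norm $O_p(\sqrt{N\vee T})$. A $y$-only block with a slowly decaying spectrum violates these conditions for every fixed number of factors. When $N$ and $T$ grow at different rates the intervals have no power against $\sqrt{NT}$-local alternatives \citep{Freeman}.
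\end{example}

Our \emph{common-rank interval} does not estimate the common factors. It is built in three steps.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Split the units into a few folds and difference them in pairs. One fold is used only for tuning.
\item For a candidate slope $b$, compute on each other fold the eigenvalues of the symmetrised and normalised cross-moment matrix $X'(Y-bX)$. Sum their arctangents.
\item Discard $b$ if this sum exceeds $\pi R$ on every fold, or is below $-\pi R$ on every fold.
\end{enumerate}
The common block acts on these eigenvalues as $R$ outliers act on a sample. However strong it is, it moves the sum by at most $\pi R$. The private blocks can move every eigenvalue, but without the common block the sum is symmetric about zero at $\beta_0$. These two facts give coverage (Theorem~\ref{thm:cover}).

The difficulty is length. The sum has $T$ terms, and the rate $\sqrt{NT}$ requires its variance to stay bounded, although the entries within a unit are arbitrarily dependent. Theorem~\ref{thm:var} proves this from a fourth moment of the row norm. Under mild moment and non-degeneracy conditions the interval then has length of order
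\[
 \frac{R+1}{\sqrt{N(N\wedge T)}}
\]
(Theorem~\ref{thm:rate} and Corollary~\ref{cor:model}), which is $(R+1)/\sqrt{NT}$ for all $N\ge T$. For sub-Gaussian panels with $N$ large relative to $T$, an adaptive tuning also exploits $x$-only factors and avoids $y$-only factors (Theorem~\ref{thm:adapt}). Theorem~\ref{thm:lower} gives lower bounds.

These gains have a price. We need independence of the private blocks or a sign symmetry, where Examples~\ref{ex:cuh} and~\ref{ex:ba} need only a zero conditional mean. The interval is conservative, and our optimality statements concern orders of magnitude, not constants.

\subsection*{Related literature}

The closest results on weak factors are \citet{AWZ} and \citet{Zhu}. The latter obtains the rate $\sqrt{NT}$ at any strength, with i.i.d.\ Gaussian errors and low-rank heterogeneity in both equations. \citet{FW} and \citet{FK} allow infinite rank under smoothness or spectral decay.

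For short panels, \citet{ALS} use moment conditions that leave serial dependence free. \citet{Higgins} projects the model on the column space of the regressors, as our statistic implicitly does. He counts only the factors correlated with the regressors and allows them any strength. His bound in that generality is $O_p(\sqrt{T/N})$, the parametric rate for fixed $T$. The split into shared factors and unrestricted private parts goes back to the inter-battery factor analysis of \citet{Tucker}.

\citet{GTW} give finite-sample permutation tests for panels with exchangeable errors. Here the residual also contains a block that is arbitrarily related to the regressor. Two ingredients of our coverage argument are classical. Widening the threshold of a bounded monotone score to absorb contamination is the idea of \citet{Huber}. Taking the hull of independent median-unbiased estimates is due to \citet{Hartigan} and \citet{KBW}.

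Interlacing and leave-one-out resolvents are standard in random matrix theory \citep{BS}, and bounded variance of smooth spectral statistics is known for matrices with independent entries \citep{Shcherbina}. We are not aware of such a bound under arbitrary dependence within rows.

Section~\ref{sec:interval} constructs the interval. Section~\ref{sec:spectral} studies the statistic, and Section~\ref{sec:inference} gives coverage, length and efficiency. Proofs are in the appendices.

\section{The common-rank interval}\label{sec:interval}

\subsection{Notation and sample split}

Let $Y$ and $X$ be the $N\times T$ data matrices and $W:=Y-\beta_0X$. We write $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ for singular values, $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The residual maker of the columns of $Z$ is $M_Z$. Rows of matrices are treated as column vectors.

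Fix an integer $B\ge2$ and let $N=2n(B+1)$, dropping a few units if necessary. Split the units into folds $\ell=0,\dots,B$ of size $2n$, without using the data. In each fold subtract the last $n$ rows from the first $n$. This gives $n\times T$ matrices $Y_\ell$, $X_\ell$ and $W_\ell=Y_\ell-\beta_0X_\ell$, and removes additive time effects.

\subsection{The construction}

For $n\times k$ matrices $P$ and $Q$ define
\begin{equation}\label{eq:S}
\begin{split}
 \cK(P,Q)&:=(I+P'P)^{-1/2}(P'Q+Q'P)(I+P'P)^{-1/2},\\
 \cS(P,Q)&:=\tr\arctan\cK(P,Q),
\end{split}
\end{equation}
so that $\cS$ is the sum of the arctangents of the eigenvalues of $\cK$. These eigenvalues are the stationary values of $2(Pe)'(Qe)/(\norm{e}^2+\norm{Pe}^2)$ over $e\in\R^k$. The ratio is twice a ridge regression coefficient of $Qe$ on $Pe$.

A \emph{tuning} is a $T\times k$ matrix $A$ and a number $h>0$, both functions of $(X_0,Y_0)$. For $\ell=1,\dots,B$ put
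\[
 S_\ell(b):=\cS\big(X_\ell A,\ (Y_\ell-bX_\ell)A/h\big).
\]
The common-rank interval is
\begin{equation}\label{eq:CI}
 \CI:=\Big\{b\in\R:\ \min_{1\le\ell\le B}S_\ell(b)\le\pi R,\quad
 \max_{1\le\ell\le B}S_\ell(b)\ge-\pi R\Big\}.
\end{equation}
By Proposition~\ref{prop:stable} below, each $S_\ell$ is continuous and nonincreasing and has a zero. Hence $\CI$ is a nonempty interval whose endpoints can be found by bisection. The average of the $B$ zeros lies in $\CI$ and serves as a point estimate.

\subsection{Two tunings}\label{sec:tuning}

The \emph{isotropic tuning} uses two mean squares,
\[
 m_x:=\frac{\norm{X_0}_F^2}{nT},\qquad
 m_w:=\min_b\frac{\norm{Y_0-bX_0}_F^2}{nT},
\]
and sets
\begin{equation}\label{eq:iso}
 A:=\frac{I_T}{\sqrt{(n\vee T)m_x}},\qquad h^2:=\frac{T\,m_w}{(n\vee T)m_x}.
\end{equation}

The \emph{adaptive tuning} looks for time directions with a low ratio of noise to signal. For $k\le\operatorname{rank}X_0$ let $A_k$ attain
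\[
 \wh\omega_k:=\min\big\{\norm{M_{X_0}Y_0A}_{\rm op}^2:\ A\in\R^{T\times k},\ A'X_0'X_0A=I_k\big\}.
\]
This is a generalised eigenvalue problem, once any component of $A$ in the null space of $X_0$ has been chosen by least squares. Let $\wh k$ minimise $\wh\omega_k/k$ over $k>20R$, and set
\begin{equation}\label{eq:adapt}
 A:=A_{\wh k},\qquad h^2:=\wh k\,\wh\omega_{\wh k}/n.
\end{equation}
If either rule is undefined or gives $h=0$, we set $\CI=\R$.

\section{Spectral theory}\label{sec:spectral}

We bound in turn the effect on $\cS$ of the common block, of the private blocks, and of an error in the slope.

\subsection{Stability under common heterogeneity}

\begin{proposition}[Rank stability]\label{prop:stable}
For all $n\times k$ matrices the following hold.
\begin{enumerate}[(i)]
\item $\cS(P,-Q)=\cS(-P,Q)=-\cS(P,Q)$.
\item The map $t\mapsto\cS(P,Q+tP)$ is continuous and nondecreasing, and has a zero.
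\item If $Pe=\bar Pe$ and $Qe=\bar Qe$ for all $e$ in a subspace of codimension at most $R$, then $|\cS(P,Q)-\cS(\bar P,\bar Q)|\le\pi R$.
\end{enumerate}
\end{proposition}

Part (iii) is deterministic and does not involve the size of the perturbation. This is why detection of the factors plays no role.

\subsection{Fluctuation under private heterogeneity}

A random vector $z$ is \emph{symmetric} if $z$ and $-z$ have the same law.

\begin{theorem}[Dimension-free variance bound]\label{thm:var}
Let $a_1,\dots,a_n\in\R^k$ be fixed, with $\sum_ia_ia_i'\preceq I$. Let $z_1,\dots,z_n\in\R^k$ be independent and symmetric. Suppose that, for one matrix $\Gamma$ with $\tr\Gamma\le\tau$,
\begin{equation}\label{eq:moment}
 \E\big[(1+\norm{z_i}^2)z_iz_i'\big]\preceq\Gamma,\qquad i=1,\dots,n.
\end{equation}
Then $K:=\sum_i(a_iz_i'+z_ia_i')$ satisfies
\[
 \E\big[(\tr\arctan K)^2\big]\le512\,\tau(1+3\tau).
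\]
\end{theorem}

For identically distributed $z_i$ one may take $\tau=\E\norm{z_i}^2+\E\norm{z_i}^4$. Nothing is assumed about dependence among the coordinates of $z_i$.

\begin{remark}[The role of oddness]
General spectral statistics obey no such bound. Let $n=k$, let the $a_i$ be the standard basis, and let $z_i$ be zero or $\mathcal N(0,I/k)$ with equal probability. Then $\tau$ is bounded, while $\tr K^2$ has variance of order $n$. An odd statistic has mean zero given the vectors $z_i$ up to sign, which removes this source of variance.
\end{remark}

\subsection{Drift away from the true slope}

\begin{proposition}[Drift]\label{prop:drift}
Let $P$ be a fixed $n\times k$ matrix with $s_r(P)^2\ge\kappa$ for some $\kappa\in(0,1]$ and some integer $r\ge\kappa(n\wedge k)$. Let the rows of $Q$ be independent and symmetric and satisfy \eqref{eq:moment} with $\tr\Gamma\le\tau$. For every $\delta\in(0,1)$ there is $c_1\ge1$, depending only on $(\tau,\kappa,\delta)$, such that with probability at least $1-\delta$, for both choices of sign,
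\begin{enumerate}[(i)]
\item $\pm\cS(P,Q\pm tP)\ge rt/c_1-c_1$ for all $t\in[0,1]$;
\item $\pm\cS(P,Q\pm c_1P)\ge0.7k$ if $r=k$.
\end{enumerate}
\end{proposition}

\section{Inference}\label{sec:inference}

\subsection{Coverage}

\begin{assumption}[Common rank]\label{ass:common}
For each fold $\ell=0,\dots,B$ there is a decomposition
\[
 X_\ell=G^x_\ell+V_\ell,\qquad W_\ell=G^y_\ell+U_\ell
\]
with the following properties.
\begin{enumerate}[(i)]
\item The rows of $G^x_\ell$ and $G^y_\ell$ together span at most $R$ dimensions.
\item The collections $(X_\ell,W_\ell,V_\ell,U_\ell)$ are independent across folds.
\item $(V_\ell,U_\ell)$ has the same law as $(V_\ell,-U_\ell)$, or the same law as $(-V_\ell,U_\ell)$.
\end{enumerate}
\end{assumption}

Part (i) says that there are at most $R$ common time factors. Within a fold, these factors and their loadings may depend on the private blocks in any way.

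Part (iii) holds in two leading cases. The first has i.i.d.\ units whose two private components are independent. Exchanging the $y$-only components within each pair then preserves the joint law and changes the sign of $U_\ell$. The errors themselves need not be symmetric. The second has independent units whose $y$-only component is symmetric given the $x$-only component, which allows arbitrary conditional heteroskedasticity.

\begin{theorem}[Finite-sample coverage]\label{thm:cover}
Under Assumption~\ref{ass:common}, for every $n$, $T$ and tuning,
\[
 \Pr(\beta_0\in\CI)\ge1-2^{1-B}.
\]
\end{theorem}

Thus $B=6$ gives coverage above $95\%$.

\begin{remark}[Sensitivity to $R$]
Under the isotropic tuning the intervals are nested in $R$. One can therefore report the smallest $R$ at which zero enters the interval. If the slope is zero, this is a lower confidence bound for the number of common factors.
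\end{remark}

\subsection{Length}

Fix a constant $M\ge1$.

\begin{assumption}[Private moments]\label{ass:mom}
For $\ell\ge1$, conditional on $V_\ell$, the rows $u_i$ of $U_\ell$ are independent and symmetric. There is a matrix $\Gamma_\ell$, possibly depending on $V_\ell$, with $\tr\Gamma_\ell\le MT$ and
\[
 \E\big[(1+\norm{u_i}^2/T)\,u_iu_i'\mid V_\ell\big]\preceq\Gamma_\ell\qquad\text{for all }i.
\]
\end{assumption}

For i.i.d.\ units with independent private components, the assumption holds as soon as $T^{-1}\sum_t\E u_{it}^4$ is bounded. It bounds a trace and not an operator norm, so it permits strong $y$-only factors and any shape of spectrum.

The regressor must also vary outside the common block. With $r:=\lceil(n\wedge T)/M\rceil$, define the event
\[
 \mathcal E_M:=\Big\{m_x,m_w\in[M^{-1},M],\quad
 \min_{1\le\ell\le B}s_r(V_\ell)^2\ge(n\vee T)/M\Big\}.
\]
The second condition says that the regressor has high rank.

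\begin{theorem}[Length]\label{thm:rate}
Impose Assumptions~\ref{ass:common} and~\ref{ass:mom} and use the isotropic tuning. For every $\delta\in(0,1)$ there is $C$, depending only on $(M,B,\delta)$, such that if $N\wedge T\ge C(R+1)$, then
\[
 \sup_{b\in\CI}|b-\beta_0|\le\frac{C(R+1)}{\sqrt{N(N\wedge T)}}
\]
with probability at least $\Pr(\mathcal E_M)-\delta$.
\end{theorem}

The next result gives primitive conditions in the model of the introduction.

\begin{corollary}[Unrestricted private heterogeneity]\label{cor:model}
In \eqref{eq:y}--\eqref{eq:x} treat the time effects as fixed. Let the units be i.i.d., with $\alpha_i$, $(\bar\alpha_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$ and $(\wt\alpha_i,\eta_{i1},\dots,\eta_{iT})$ mutually independent. Suppose that one of the matrices $(g(\alpha_i,\gamma_t))$ and $(g_x(\alpha_i,\gamma_t))$ almost surely has rank at most $R$.
\begin{enumerate}[(a)]
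\item For every tuning, $\Pr(\beta_0\in\CI)\ge1-2^{1-B}$.
\item Suppose also that the six unobserved terms in \eqref{eq:y}--\eqref{eq:x} have bounded time-averaged fourth moments. Let $\varepsilon_{it}$ and $\eta_{it}$ each contain an additive component that is i.i.d.\ over $(i,t)$, is independent of all other components, and has a fixed non-degenerate law with finite fourth moment. If $N,T\to\infty$ and $R=o(N\wedge T)$, then under the isotropic tuning
\[
 \sup_{b\in\CI}|b-\beta_0|=O_p\Big(\frac{R+1}{\sqrt{N(N\wedge T)}}\Big).
\]
\end{enumerate}
\end{corollary}

Three of the four functions are restricted only by the moment bound. They may change with the sample size, and their arguments may have any dimension. The private blocks may even share their time effects. If the conditions also hold with units and periods exchanged, the panel can be transposed when $T>N$, and the order is $(R+1)/\sqrt{NT}$ at every relative size.

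\begin{remark}[Symmetry alone does not give the rate]
Let $y_{it}=(\beta_0+\xi_i)x_{it}$, with $\xi_i$ i.i.d.\ standard normal and independent of an i.i.d.\ array $X$. Assumption~\ref{ass:common} holds with $R=0$, but the data contain only $N$ draws from $\mathcal N(\beta_0,1)$. The common bound $\Gamma_\ell$ in Assumption~\ref{ass:mom} excludes errors that line up with each unit's own regressor path in this way.
\end{remark}

\begin{remark}[Controls]
Suppose \eqref{eq:y} has further regressors, and let $Z_\ell$ collect all their differenced columns on fold $\ell$. Replace the first argument of $\cS$ in $S_\ell$ by $M_{Z_\ell}X_\ell A$, which eliminates their coefficients. Let the folds, including $Z_\ell$, be independent, and let Assumption~\ref{ass:mom} hold given $(V_\ell,Z_\ell)$. The proofs of Theorems~\ref{thm:cover} and~\ref{thm:rate} then apply with $M_{Z_\ell}V_\ell$ in place of $V_\ell$, including in $\mathcal E_M$. This is useful when $n$ is large relative to the number of columns of $Z_\ell$.
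\end{remark}

\subsection{Efficiency}

We now compare the interval with procedures that know the private covariances.

\begin{assumption}[Sub-Gaussian private blocks]\label{ass:subg}
The rows $(v_i,u_i)$ of $(V_\ell,U_\ell)$ are i.i.d.\ across rows and folds. The vectors $v_i$ and $u_i$ are independent and symmetric, with covariances $\Sigma_v,\Sigma_u\succ0$. The vectors $\Sigma_v^{-1/2}v_i$ and $\Sigma_u^{-1/2}u_i$ have sub-Gaussian norm at most $M$.
\end{assumption}

The two covariance matrices are otherwise arbitrary. Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $\Sigma_u^{-1}\Sigma_v$, and put
\[
 \mathcal I(r):=\sum_{j>r}\lambda_j,\qquad \mathcal J:=\max_{j>23R}j\lambda_j .
\]
Without a common block, generalised least squares has precision $N\mathcal I(0)$. After the $r$ most informative time directions are discarded, its precision is $N\mathcal I(r)$. As $\lambda_j\le\mathcal J/j$ for $j>23R$,
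\begin{equation}\label{eq:JI}
 \mathcal J\ge\mathcal I(23R)/(1+\log T).
\end{equation}

\begin{theorem}[Adaptation]\label{thm:adapt}
Impose Assumptions~\ref{ass:common} and~\ref{ass:subg}, let $T>23R$, and use the adaptive tuning. For every $\delta\in(0,1)$ there is $C$, depending only on $(M,B,\delta)$, such that if $N\ge CT$, then with probability at least $1-\delta$,
\[
 \sup_{b\in\CI}|b-\beta_0|\le\frac{C(R+1)}{\sqrt{N\mathcal J}} .
\]
\end{theorem}

No bound on the size of the common block is needed here. For an example, let $\Sigma_u=I$ and let $\Sigma_v$ have $J>23R$ eigenvalues of order $T/J$, the others being arbitrarily small. Then $\mathcal J$ is of order $T$. The $x$-only factors alone give the rate $\sqrt{NT}$ for fixed $R$, although purging the regressor's factors would leave almost no variation.

For the lower bounds, let the private blocks $V$ and $U$ of the undifferenced panel be independent, with i.i.d.\ rows $\mathcal N(0,\Sigma_v)$ and $\mathcal N(0,\Sigma_u)$. Differencing does not change the $\lambda_j$. Let $\mathcal P$ be the class of laws with these private blocks that satisfy Assumption~\ref{ass:common}, and let $\mathbb P_0\in\mathcal P$ have no common block.

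\begin{theorem}[Lower bounds]\label{thm:lower}
Consider any interval that is a function of $(X,Y,\Sigma_v,\Sigma_u)$ and covers the slope with probability at least $1-\alpha$ throughout $\mathcal P$. For every $\delta\in(0,1)$ there is $c>0$, depending only on $(B,\delta)$, such that each of the following holds with $\mathbb P_0$-probability at least $1-2\alpha-\delta$.
\begin{enumerate}[(a)]
\item If $R<T$, its length is at least $c/\sqrt{N\mathcal I(R)}$.
\item If $\Sigma_v=\Sigma_u=I$, $T\le N$ and $R\ge1\vee\log T$, its length is at least $cR/\sqrt{NT}$.
\end{enumerate}
\end{theorem}

For $N\ge T$, the order in Theorem~\ref{thm:rate} is therefore sharp when $R$ is bounded and when $R\ge\log T$. Part (a) uses only common blocks that are independent of $U$. Part (b) uses a common block that depends on $U$, as Assumption~\ref{ass:common} permits. We do not claim that linear growth in $R$ is necessary without such blocks.

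For $T>N$ and bounded $R$, the order $1/N$ is sharp as well. Take $\Sigma_v$ and $\Sigma_u$ diagonal, with first $N$ entries $T/N$ and remaining entries $1/T$ and $1$ respectively. Theorem~\ref{thm:rate} applies to this design, and $\mathcal I(R)\le N+1$.

By \eqref{eq:JI}, Theorem~\ref{thm:adapt} matches part (a) for every pair of covariances, up to a factor of order $(R+1)\sqrt{1+\log T}$ and the replacement of $\mathcal I(R)$ by $\mathcal I(23R)$.

\section{Conclusion}

When the private blocks are independent of each other and units are sampled at random, a bound on the rank of the common block is enough for finite-sample inference on the slope. Under bounded fourth moments and non-degenerate idiosyncratic variation it also gives the rate $\sqrt{NT}$ for $N\ge T$ and fixed $R$. Weak factors, the rank and smoothness of the private heterogeneity, and serial dependence do not affect this order. Sharp constants, and the smallest number of $x$-only factors that suffices in Theorem~\ref{thm:adapt}, remain open.

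\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs for the spectral theory}

\subsection{Rank stability}

\begin{lemma}[Restriction]\label{lem:restrict}
Take a quadratic form and a positive definite form on $\R^k$. Let $\theta_1\le\dots\le\theta_k$ be the eigenvalues of the first relative to the second. Let $\bar\theta_1\le\dots\le\bar\theta_{k-r}$ be the eigenvalues after both forms are restricted to a subspace of codimension $r$. Then
\[
 \Big|\sum_j\arctan\theta_j-\sum_j\arctan\bar\theta_j\Big|\le\pi r/2 .
\]
\end{lemma}

\begin{proof}
The Courant--Fischer theorem gives $\theta_j\le\bar\theta_j\le\theta_{j+r}$. The difference therefore lies between $\sum_{j\le r}\arctan\theta_j$ and $\sum_{j>k-r}\arctan\theta_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Part (i) holds because $\cK$ changes sign and the arctangent is odd.

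For (ii), note that
\begin{equation}\label{eq:shift}
 \cK(P,Q+tP)=\cK(P,Q)+2tH,\qquad H:=P'P(I+P'P)^{-1}\succeq0 .
\end{equation}
So each ordered eigenvalue is continuous and nondecreasing in $t$. If $P=0$ the statistic vanishes. Otherwise the largest eigenvalue diverges as $t\to\infty$. The form $\cK(P,Q)$ vanishes on $\ker H=\ker P$, so by compactness of the unit sphere the smallest eigenvalue has a nonnegative, possibly infinite, limit. The statistic is thus positive for large $t$. By (i) it is negative for large $-t$, so it has a zero.

In (iii), the forms $2(Pe)'(Qe)$ and $\norm e^2+\norm{Pe}^2$ agree on the subspace with their counterparts for $(\bar P,\bar Q)$. Apply Lemma~\ref{lem:restrict} to each pair.
\end{proof}

\subsection{The variance bound}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Write $\iota:=\sqrt{-1}$. A prime denotes transposition without conjugation. Let $K_{-i}$ be $K$ without its $i$th term, and put
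\[
 K_i^\pm:=K_{-i}\pm(a_iz_i'+z_ia_i'),\qquad S_i^\pm:=\tr\arctan K_i^\pm,
\]
\[
 \cR:=(I+\iota K)^{-1},\qquad \cR_i:=(I+\iota K_{-i})^{-1}.
\]
Both resolvents are complex symmetric, with operator norm at most one. Also $\norm{a_i}\le1$.

Step 1 (reduction to sign changes). Multiply the $z_i$ by independent random signs, which does not change their joint law. Given the $z_i$, the statistic is an odd function of the signs and so has mean zero. The Efron--Stein inequality for the signs gives
\begin{equation}\label{eq:ES}
 \E\big[(\tr\arctan K)^2\big]\le\frac14\sum_i\E\big[(S_i^+-S_i^-)^2\big].
\end{equation}

Step 2 (one sign change). Fix $i$, write $a=a_i$ and $z=z_i$, and put
\[
 p:=a'\cR_ia,\qquad q:=z'\cR_iz,\qquad\zeta:=a'\cR_iz,\qquad\varrho:=\norm a\norm z .
\]
The determinant formula for a rank-two update gives
\begin{equation}\label{eq:det}
 D_\pm:=\frac{\det(I+\iota K_i^\pm)}{\det(I+\iota K_{-i})}=(1\pm\iota\zeta)^2+pq .
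\end{equation}
We claim that
\begin{equation}\label{eq:flip}
 |S_i^+-S_i^-|\le16\chi,\qquad\chi:=(1+\varrho)|\zeta| .
\end{equation}
We may assume $a\ne0$ and $z\ne0$. We first bound $|1+pq|$ from below. We have
\[
 \operatorname{Re}p=a'(I+K_{-i}^2)^{-1}a=\norm{\cR_ia}^2\ge|p|^2/\norm a^2,
\]
so $p\ne0$ and $\operatorname{Re}(1/p)\ge\norm a^{-2}$. Likewise $\operatorname{Re}q>0$ and $\operatorname{Re}(1/q)\ge\norm z^{-2}$. Hence
\[
 |1+pq|=|p|\,|1/p+q|\ge|p|/\norm a^2,
\]
and in the same way $|1+pq|\ge|q|/\norm z^2$. Multiplying the two bounds,
\[
 \varrho^2|1+pq|^2\ge|pq|\ge1-|1+pq| .
\]
As $\varrho^2/(1+\varrho)^2+1/(1+\varrho)\le1$, this forces $|1+pq|\ge1/(1+\varrho)$.

The forms $K_i^+$ and $K_i^-$ agree on the hyperplane orthogonal to $a$, so Lemma~\ref{lem:restrict} gives $|S_i^+-S_i^-|\le\pi$. This proves \eqref{eq:flip} when $\chi>1/5$.

When $\chi\le1/5$, write $D_\pm=(1+pq)(1+e_\pm)$. Then
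\[
 |e_\pm|\le(1+\varrho)(2|\zeta|+|\zeta|^2)\le2.2\chi<1/2 .
\]
The principal arguments satisfy $|\arg(1+e_\pm)|\le\arcsin|e_\pm|\le2.5\chi$. For symmetric $L$, the argument of $\det(I+\iota L)$ is $\tr\arctan L$ modulo $2\pi$. So $S_i^+-S_i^-$ equals $\arg(1+e_+)-\arg(1+e_-)$ modulo $2\pi$. The first number is at most $\pi$ in absolute value and the second at most $5\chi\le1$. They are therefore equal, which proves \eqref{eq:flip}.

Now $\varrho\le\norm{z_i}$, and $\cR_i$ is independent of $z_i$. By \eqref{eq:moment}, \eqref{eq:ES} and \eqref{eq:flip},
\begin{equation}\label{eq:loo}
\begin{split}
 \E\big[(\tr\arctan K)^2\big]
 &\le128\sum_i\E\big[(1+\norm{z_i}^2)\,|z_i'\cR_ia_i|^2\big]\\
 &\le128\sum_i\E\norm{\Gamma^{1/2}\cR_ia_i}^2 .
\end{split}
\end{equation}

Step 3 (return to the full resolvent). To use $\sum_ia_ia_i'\preceq I$, we replace $\cR_i$ by a matrix that does not depend on $i$. Put $y_\pm:=(1\pm\iota\zeta)\cR_ia\mp\iota p\,\cR_iz$. Then $a'y_\pm=p$ and $z'y_\pm=(1\pm\iota\zeta)\zeta\mp\iota pq$, so
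\[
 (I+\iota K_i^\pm)y_\pm=(1\pm\iota\zeta)a\mp\iota pz\pm\iota\big\{a(z'y_\pm)+z(a'y_\pm)\big\}=D_\pm a .
\]
Since $(y_++y_-)/2=\cR_ia$, we obtain
\[
 \cR_ia=\tfrac12\big\{D_+(I+\iota K_i^+)^{-1}a+D_-(I+\iota K_i^-)^{-1}a\big\}.
\]
Let $\E_i$ integrate over $z_i$ alone. The left side does not depend on $z_i$. Changing the sign of $z_i$ exchanges the two terms on the right, and $K_i^+=K$. Hence
\[
 \cR_ia_i=\E_i[D_+\cR a_i].
\]
By \eqref{eq:det}, $|D_+|\le2+3\norm{z_i}^2$. The trace of \eqref{eq:moment} gives $\E\norm{z_i}^2+\E\norm{z_i}^4\le\tau$, so $\E_i|D_+|^2\le4+12\tau$. By Cauchy--Schwarz,
\[
 \sum_i\E\norm{\Gamma^{1/2}\cR_ia_i}^2
 \le(4+12\tau)\,\E\sum_i\norm{\Gamma^{1/2}\cR a_i}^2
 \le(4+12\tau)\,\E\norm{\Gamma^{1/2}\cR}_F^2\le(4+12\tau)\tau .
\]
Substituting into \eqref{eq:loo} completes the proof.
\end{proof}

\subsection{Drift}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
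Let $L:=(I+P'P)^{-1/2}$, and let $a_i$ and $z_i$ be the rows of $PL$ and $QL$. Then $K:=\cK(P,Q)=\sum_i(a_iz_i'+z_ia_i')$ and $\sum_ia_ia_i'=H\preceq I$, with $H$ as in \eqref{eq:shift}. As $L$ is a contraction, the $z_i$ satisfy \eqref{eq:moment} with $L\Gamma L$, whose trace is at most $\tau$. The terms of $K$ are independent and centred, so
\[
 \E\norm K_F^2\le4\tau\tr H\le4\tau(n\wedge k)\le4\tau r/\kappa .
\]
By Theorem~\ref{thm:var} and Markov's inequality there is $\nu=\nu(\tau,\kappa,\delta)>0$ such that, with probability at least $1-\delta$,
\[
 |\tr\arctan K|\le\nu,\qquad\norm K_F\le\nu\sqrt r .
\]
We work on this event. It is unchanged when $Q$ is replaced by $-Q$, so by Proposition~\ref{prop:stable}(i) it suffices to treat the plus sign.

Let $\Pi$ project on the leading $r$ eigenvectors of $H$. Their eigenvalues are at least $\kappa/2$, so $2H\succeq\kappa\Pi$. With $K_s:=K+s\Pi$, equation \eqref{eq:shift} gives
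\[
 \cS(P,Q+tP)\ge\tr\arctan K_{\kappa t},\qquad t\ge0 .
\]
For a unit vector $e$, Jensen's inequality gives $e'(I+K_s^2)^{-1}e\ge(1+\norm{K_se}^2)^{-1}$. Sum this over an orthonormal basis of the range of $\Pi$ and apply Jensen's inequality again. Then, for $s\ge0$,
\[
 \frac{d}{ds}\tr\arctan K_s=\tr\{\Pi(I+K_s^2)^{-1}\}
 \ge\frac{r}{1+\norm{K_s\Pi}_F^2/r}\ge\frac{r}{1+(\nu+s)^2}.
\]
Integrating over $[0,\kappa t]$ proves (i) for any $c_1\ge\{1+(\nu+1)^2\}/\kappa$.

If $r=k$, then $\Pi=I$, and at most $k/4$ eigenvalues of $K$ lie below $-2\nu$. Enlarge $c_1$ so that $\kappa c_1\ge2\nu+10$. Then
\[
 \tr\arctan K_{\kappa c_1}\ge\frac{3k}4\arctan10-\frac k4\cdot\frac\pi2\ge0.7k,
\]
which is (ii).
\end{proof}

\section{Proofs for the inference theory}

By Assumption~\ref{ass:common}(i), the vectors $e$ with $G^x_\ell Ae=G^y_\ell Ae=0$ form a subspace of codimension at most $R$. Proposition~\ref{prop:stable}(iii) therefore gives, for all $t\in\R$,
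\begin{equation}\label{eq:clean}
 \big|S_\ell(\beta_0-ht)-\cS(V_\ell A,\ U_\ell A/h+tV_\ell A)\big|\le\pi R .
\end{equation}
Since each $S_\ell$ is nonincreasing, we also have, for $t\ge0$,
\begin{equation}\label{eq:incl}
 \pm S_\ell(\beta_0\mp ht)>\pi R\ \text{ for all $\ell\ge1$ and both signs}
 \quad\Longrightarrow\quad\sup_{b\in\CI}|b-\beta_0|\le ht .
\end{equation}

\subsection{Coverage and length}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Condition on fold $0$, which fixes the tuning. The variables $S^0_\ell:=\cS(V_\ell A,U_\ell A/h)$ are independent by Assumption~\ref{ass:common}(ii). They are symmetric by Assumption~\ref{ass:common}(iii) and Proposition~\ref{prop:stable}(i). If $\beta_0\notin\CI$, then \eqref{eq:clean} at $t=0$ shows that they are all strictly positive or all strictly negative. Each of these events has probability at most $2^{-B}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
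Condition on fold $0$ and on $V_1,\dots,V_B$, and suppose $\mathcal E_M$ holds. Put
\[
 P:=V_\ell A,\qquad Q:=U_\ell A/h=U_\ell/\sqrt{Tm_w}.
\]
Then $s_r(P)^2\ge M^{-2}$. The rows of $Q$ satisfy \eqref{eq:moment} with $\Gamma=M^2\Gamma_\ell/T$, whose trace is at most $M^3$. Apply Proposition~\ref{prop:drift} to each fold, with $\tau=M^3$, $\kappa=M^{-2}$ and failure probability $\delta/B$. Take
\[
 t:=c_1(c_1+2\pi R+1)/r,
\]
which is at most one when $N\wedge T\ge C(R+1)$. With conditional probability at least $1-\delta$, we have $\pm\cS(P,Q\pm tP)\ge2\pi R+1$ on every fold. By \eqref{eq:clean} and \eqref{eq:incl},
\[
 \sup_{b\in\CI}|b-\beta_0|\le ht
 \le M\sqrt{\frac{T}{n\vee T}}\cdot\frac{Mc_1(c_1+2\pi R+1)}{n\wedge T}
 =\frac{M^2c_1(c_1+2\pi R+1)}{\sqrt{n(n\wedge T)}} .
\]
The result follows since $n=N/(2B+2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
If $g$ has rank at most $R$, let $G^y_\ell$ be its differenced block and let $G^x_\ell=0$. Otherwise let $G^x_\ell$ be the differenced block of $g_x$ and let $G^y_\ell=0$. In both cases the two remainders are independent and have i.i.d.\ rows. Assumption~\ref{ass:common} holds, which gives (a).

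For (b), take $\Gamma_\ell=\E[(1+\norm{u_i}^2/T)u_iu_i']$. Its trace is at most $\sum_t(\E u_{it}^2+\E u_{it}^4)$, so Assumption~\ref{ass:mom} holds for large $M$. It remains to show that $\liminf\Pr(\mathcal E_M)$ tends to one as $M\to\infty$. The upper bounds on $m_x$ and $m_w$ follow from Markov's inequality.

For the singular values, write $V_\ell=H+E$, where $E$ is the differenced i.i.d.\ component and $H$ is independent of $E$. Let $\bar E$ be an independent copy of $E$, and put $s^2:=(n\vee T)/M$. Jensen's inequality over $H$ and Weyl's inequality give
\[
 \Pr\{s_r(H+E)<s\}^2\le\Pr\{s_r(H+E)<s,\ s_r(H+\bar E)<s\}\le\Pr\{s_{2r-1}(E-\bar E)<2s\}.
\]
On the last event,
\[
 \norm{E-\bar E}_F^2\le\frac{2(n\wedge T)}M\norm{E-\bar E}_{\rm op}^2+\frac{4nT}M .
\]
The left side divided by $nT$ has a positive probability limit, and $\norm{E-\bar E}_{\rm op}^2=O_p(n\vee T)$ by \citet{Latala}. So this event has arbitrarily small limiting probability for large $M$. The same argument applied to $X_0$ bounds $m_x$ away from zero.

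Finally, $nTm_w=\norm{\Pi(H+E)}_F^2$, where now $E$ is the i.i.d.\ component of $W_0=H+E$ and $\Pi$ projects orthogonally to $X_0$ in the Frobenius inner product. The pair $(\Pi,H)$ is independent of $E$, so the two-copy argument gives
\[
 \Pr(m_w<1/M)^2\le\Pr\{\norm{\Pi(E-\bar E)}_F^2<4nT/M\}.
\]
The component of $E-\bar E$ that $\Pi$ removes has bounded second moment. The right side therefore tends to zero for large $M$.
\end{proof}

\subsection{Adaptation}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Step 1 (sample covariances). Take an $n\times k$ matrix whose rows are independent, centred and isotropic, with bounded sub-Gaussian norm. With probability at least $1-2e^{-s^2}$, its singular values lie within a constant multiple of $\sqrt k+s$ of $\sqrt n$ \citep[Theorem~4.6.1]{Vershynin}. Apply this to $(V_\ell\Sigma_v^{-1/2},U_\ell\Sigma_u^{-1/2})$. For $N\ge CT$, with probability at least $1-\delta/2$, all its squared singular values lie in $[n/2,2n]$ on every fold. In that case
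\begin{equation}\label{eq:cov}
 \tfrac n2\Sigma_v\preceq V_\ell'V_\ell\preceq2n\Sigma_v\quad(0\le\ell\le B),\qquad
 \tfrac n2\Sigma_u\preceq U_0'M_{V_0}U_0\preceq2n\Sigma_u .
\end{equation}
Condition on fold $0$ and on $V_1,\dots,V_B$, and suppose \eqref{eq:cov} holds.

Step 2 (an uncontaminated subspace). Let $\mathcal L_0:=\ker G^x_0\cap\ker G^y_0$, which has codimension at most $R$. The column spaces of $X_0$ and $V_0$ both contain $V_0\mathcal L_0$, and each exceeds it by at most $R$ dimensions. So $M_{X_0}-M_{V_0}$ has rank at most $2R$, and
\[
 \mathcal L:=\{e\in\mathcal L_0:\ (M_{X_0}-M_{V_0})U_0e=0\}
\]
has codimension at most $3R$. For $e\in\mathcal L$,
\begin{equation}\label{eq:agree}
 X_0e=V_0e,\qquad M_{X_0}Y_0e=M_{V_0}U_0e .
\end{equation}

Step 3 (the selected criterion). Let $23R<j\le T$. There is a subspace of dimension $j$ on which $e'\Sigma_ue\le e'\Sigma_ve/\lambda_j$. Its intersection with $\mathcal L$ has dimension at least $j-3R>20R$. On the intersection, \eqref{eq:cov} and \eqref{eq:agree} show that $X_0$ is injective and that
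\[
 \norm{M_{X_0}Y_0e}^2\le(4/\lambda_j)\norm{X_0e}^2 .
\]
Hence $\wh\omega_{j-3R}\le4/\lambda_j$. As $j-3R\ge20j/23$,
\begin{equation}\label{eq:crit}
 \wh\omega_{\wh k}/\wh k\le5/\mathcal J .
\end{equation}

Step 4 (restriction). Put $k:=\wh k-3R$, so that $k\ge17R+1$ and $k\ge17\wh k/20$. Choose a $\wh k\times k$ matrix $O$ with orthonormal columns, depending only on fold $0$, such that the columns of $\bar A:=AO$ lie in $\mathcal L$. By \eqref{eq:agree},
\[
 \bar A'V_0'V_0\bar A=I_k,\qquad\bar A'U_0'M_{V_0}U_0\bar A\preceq\wh\omega_{\wh k}I_k .
\]
Together with \eqref{eq:cov}, this shows that $\wh\omega_{\wh k}>0$ and that
\[
 \bar A'V_\ell'V_\ell\bar A\succeq\tfrac14I_k,\qquad\bar A'\Sigma_u\bar A/h^2\preceq(2/\wh k)I_k .
\]
Put $P:=V_\ell\bar A$ and $Q:=U_\ell\bar A/h$. The rows of $Q$ are i.i.d.\ and symmetric, with expected squared norm at most $2$. By sub-Gaussianity and Minkowski's inequality, the fourth moment of their norm is bounded in terms of $M$. So Proposition~\ref{prop:drift} applies with $r=k$, $\kappa=1/4$, $\tau=\tau(M)$ and failure probability $\delta/(2B)$.

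Replacing $A$ by $\bar A$ restricts both forms in \eqref{eq:S} to a subspace of codimension $3R$. By Lemma~\ref{lem:restrict} and \eqref{eq:clean},
\[
 |S_\ell(\beta_0-ht)-\cS(P,Q+tP)|\le\tfrac52\pi R .
\]
Since $\frac72\pi<11$, the condition in \eqref{eq:incl} holds once $\pm\cS(P,Q\pm tP)>11R$ on every fold.

Step 5 (conclusion). Let $t_0:=c_1(c_1+11R+1)/k$. If $t_0\le1$, Proposition~\ref{prop:drift}(i) gives the required inequality at $t=t_0$. If $t_0>1$, part (ii) gives it at $t=c_1$, because $0.7k>11R$. In both cases $t\le c_1t_0$. By \eqref{eq:adapt} and \eqref{eq:crit}, for a constant $C_1$,
\[
 ht\le C_1(R+1)\sqrt{\frac{\wh\omega_{\wh k}}{n\wh k}}\le C_1(R+1)\sqrt{\frac5{n\mathcal J}} .
\]
This is the stated bound.
\end{proof}

\subsection{Lower bounds}

Let $\Xi:=(Z+Z')/2$, where $Z$ is $T\times T$ with i.i.d.\ standard normal entries. We use two published facts.
\begin{enumerate}[(F1)]
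\item There is a universal $C_0$ such that, for every interval $J$ and every $k\ge1$, the probability that $\Xi$ has at least $k$ eigenvalues in $J$ is at most $(C_0|J|\sqrt T)^k/k!$. This is the Minami-type bound of \citet{APSSS}, in our normalisation.
\item If a real symmetric matrix $L$ has eigenvalues $\theta_j$, and $\theta_1\le\mu_1\le\theta_2\le\dots\le\theta_T\le\mu_T$, then $L+ee'$ has eigenvalues $\mu_j$ for some real vector $e$ \citep[Section~4.3]{HJ}.
\end{enumerate}

\begin{lemma}[A low-rank matrix hides a shift]\label{lem:hide}
For every $\delta\in(0,1)$ there is $c>0$, depending only on $\delta$, with the following property. Let $R\ge1\vee\log T$ and $d:=cR/\sqrt T$. Then $\Xi$ can be coupled with a matrix $\Xi^*$ of the same law such that $\Xi^*-\Xi+dI$ has rank at most $R$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\theta_1\le\dots\le\theta_T$ be the eigenvalues of $\Xi$, and set $\theta_j:=-\infty$ for $j\le0$. Let $\mathcal G$ be the event that $\theta_j-\theta_{j-R}\ge d$ for all $j$.

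Choose $C_1=C_1(\delta)$ so that $\norm\Xi_{\rm op}\le C_1\sqrt T$ with probability at least $1-\delta/2$. If this bound holds and $\mathcal G$ fails, then $R+1$ eigenvalues lie in one of at most $2C_1\sqrt T/d+2$ fixed intervals of length $2d$. By (F1) and $T\le e^R$, this has probability at most
\[
 \Big(\frac{2C_1T}{c}+2\Big)(2eC_0c)^{R+1}\le4eC_0(C_1+c)\,(2e^2C_0c)^R,
\]
which is below $\delta/2$ for small $c$. So $\Pr(\mathcal G)\ge1-\delta$.

On $\mathcal G$, define $\theta^{(m)}_j:=(\theta_j-d)\vee\theta_{j-m}$ for $m=0,\dots,R$. Then $\theta^{(R)}_j=\theta_j-d$ and $\theta^{(0)}_j=\theta_j$. Consecutive sequences interlace,
\[
 \theta^{(m+1)}_j\le\theta^{(m)}_j\le\theta^{(m+1)}_{j+1}.
\]
Applying (F2) $R$ times gives a matrix $L(\theta)$ of rank at most $R$ such that $\diag(\theta)-dI+L(\theta)$ is symmetric with eigenvalues $\theta$. These constraints are semialgebraic, so $L$ can be chosen measurably.

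Write $\Xi=O\diag(\theta)O'$, with $O$ Haar distributed and independent of $\theta$. Put
\[
 \Xi^*:=O\{\diag(\theta)-dI+L(\theta)\}O'
\]
on $\mathcal G$, and $\Xi^*:=\Xi$ otherwise. Given $\theta$, the matrix $\Xi^*$ is orthogonally invariant with eigenvalues $\theta$. It therefore has the law of $\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to find a law in $\mathcal P$, with slope $\beta_0+\Delta$, under which the distribution of $(X,Y)$ is within total variation $\delta$ of that under $\mathbb P_0$. The interval then contains both $\beta_0$ and $\beta_0+\Delta$ with $\mathbb P_0$-probability at least $1-2\alpha-\delta$. In both parts $X=V$.

(a) Choose $F$ with $F'\Sigma_uF=I$ and $F'\Sigma_vF=\diag(\lambda_1,\dots,\lambda_T)$, and let $\Pi:=F\diag(I_R,0)F^{-1}$. Take the common block $G^y=-\Delta V\Pi$, which has rank at most $R$. Then
\[
 Y=\beta_0V+\Delta V(I-\Pi)+U .
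\]
The Kullback--Leibler divergence from $\mathbb P_0$ is $N\Delta^2\mathcal I(R)/2$. By Pinsker's inequality, $\Delta=2\delta/\sqrt{N\mathcal I(R)}$ suffices.

(b) We carry out the same construction independently on each undifferenced fold, whose $2n\times T$ private blocks we call $V$ and $U$. Put $\delta':=\delta/(2B+2)$. As $T\le N$, there is $C_2=C_2(\delta')$ such that $\norm V_{\rm op}\le s:=C_2\sqrt N$ with probability at least $1-\delta'$.

Take $(\Xi,\Xi^*)$ and $d$ from Lemma~\ref{lem:hide} with failure probability $\delta'$, independently of $V$, and let $\Delta:=d/s$. When $\norm V_{\rm op}\le s$, the conditional covariance of $\operatorname{vec}(V\Xi/s)$ is at most the identity. Let $\bar U$ be conditionally centred Gaussian with the complementary covariance, independent of $(\Xi,\Xi^*)$ given $V$, and put
\[
 U:=\bar U+V\Xi/s,\qquad U^*:=\bar U+V\Xi^*/s .
\]
When $\norm V_{\rm op}>s$, let $U=U^*$ have i.i.d.\ standard normal entries. Then each of $U$ and $U^*$ has i.i.d.\ standard normal entries and is independent of $V$.

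With probability at least $1-2\delta'$, both $\norm V_{\rm op}\le s$ and the rank bound of Lemma~\ref{lem:hide} hold. On this event set $G^y:=-V(\Xi^*-\Xi+dI)/s$, and otherwise set $G^y:=0$. The law with slope $\beta_0+\Delta$, common block $G^y$ and private blocks $(V,U^*)$ belongs to $\mathcal P$. On the event,
\[
 (\beta_0+\Delta)V+G^y+U^*=\beta_0V+U .
\]
So the two panels coincide on all $B+1$ folds with probability at least $1-\delta$. Finally $\Delta=cR/(C_2\sqrt{NT})$, which has the stated order.
\end{proof}

\end{document}
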